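# What minimax optimistic planning computes when actions are continuous

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax Optimistic Planning for Continuous actions (MOPC) refines the actions of two adversaries in an order that differs from their order of play. We ask when it nevertheless finds the minimax value. We show that MOPC solves a different game, in which actions are announced digit by digit, and that its stated certificate can exclude the minimax value. Our main result is a dichotomy for an open dense set of smooth finite-horizon games. If the optimal play is a local open-loop saddle point, then MOPC converges to the minimax value for every sufficiently large splitting factor. Otherwise it converges to a wrong value for every splitting factor and almost every quadratic relabeling of the action intervals. For two-step games with a nondegenerate ridge solution, we give a sharp summability condition on the splitting order under which the error vanishes with high probability. For infinite-horizon H-infinity control of a stable plant with unsaturated feedback, MOPC is correct if the uncontrolled plant already meets the attenuation level, and is otherwise wrong for almost every relabeling.**

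***Index Terms*— Optimistic planning, game theory, robust control**

## I. Introduction

Consider a zero-sum game whose two agents take turns applying continuous actions to a dynamical system. The MOPC algorithm of Bogdan, Herzal, Varma, and Buşoniu [2] searches such a game by cutting the space of action sequences into boxes. A cut along an action of the maximizer creates a max node, and a cut along an action of the minimizer creates a min node. Early actions matter most, so they are cut again after later ones. The tree therefore lists decisions in an order in which they are never played. We ask what number this tree converges to, and for which games that number is the minimax value.

The question does not arise for earlier optimistic planners [13]. In discrete-action minimax search [3] the tree follows the order of play, and in single-agent continuous-action planning [4] all nodes maximize, so their order is irrelevant. In bilevel optimization it is known that branching on inner and outer variables in one tree must respect their hierarchy, and Branch-and-Sandwich [11] is designed to do so. We are not aware of a characterization of what happens when the hierarchy is dropped.

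The closest results in spirit concern gradient descent-ascent. Its stable points need not be Nash equilibria [5], and separating the two timescales selects the strict local minimax points [10], with a finite separation being enough [7]. The digit games that we use are infinite games in the sense of Gale and Stewart [8]. When one player of such a game may look ahead, bounded lookahead is as good as unbounded lookahead for regular winning conditions [9]. For box trees, in contrast, we find that no bounded separation suffices.

We first identify the limit of MOPC and give a counterexample to Lemma 3 and Theorem 4 of [2] (Section III). Our main result, Theorem 8, shows that the failure is systematic. For generic smooth finite-horizon games, and up to a null set of relabelings of the actions, MOPC can be right only if the optimal play is a local open-loop saddle point. When it is one, MOPC is right for all large splitting factors. No convexity is assumed, and actions may saturate.

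Section V considers other splitting orders, for two-step games with a nondegenerate ridge solution. If the first mover is $\ell_j$ digits ahead at the $j$th refinement of the second, the threshold is convergence of $\sum_j M^{-\ell_j}$, where $M$ is the splitting factor. Section VI treats a class of infinite-horizon problems of control under disturbances, an application proposed in [2].

## II. Problem statement and preliminaries

At step $h\ge0$ an action $z_h\in Z=[0,1]$ is chosen, by the max agent if $h$ is even and by the min agent if $h$ is odd. We write $u_k=z_{2k}$, $w_k=z_{2k+1}$, and $\boldsymbol z=(\boldsymbol u,\boldsymbol w)$. The state follows $x_{h+1}=f(x_h,z_h)$, and the payoff is $v(\boldsymbol z)=\sum_h\gamma^h\rho(x_h,z_h)$ with $\gamma\in(0,1)$. The minimax value is

$$v^*=\lim_{k\to\infty}\max_{u_0}\min_{w_0}\cdots\max_{u_k}\min_{w_k}\sum_{h=0}^{2k+1}\gamma^h\rho(x_h,z_h).$$

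*Assumption 1:* Rewards lie in $[0,1]$, and $|v(\boldsymbol z)-v(\boldsymbol z')|\le L_v\sum_h\gamma^h|z_h-z'_h|$.

This follows from the assumptions of [2]. It makes $v$ continuous on the compact space $Z^\infty$.

**Trees.** Fix an integer $M\ge2$. An *order* is a sequence $(h_d)_{d\ge0}$ in which every dimension occurs infinitely often. Its tree has root $Z^\infty$, and each box at depth $d$ is cut along $h_d$ into $M$ equal closed boxes. The box is a max node if $h_d$ is even, and a min node otherwise. Let $\delta_d=(\delta_{d,h})_h$ be the side lengths at depth $d$. The order is *balanced* if $\sup_d\delta_{d,h}/\delta_{d,h'}<\infty$ for all $h,h'$.

MOPC takes $M>1/\gamma$ and lets $h_d$ be the smallest $h$ attaining $\varepsilon_d:=\max_h\gamma^h\delta_{d,h}$. Then $\varepsilon_d$ decreases to $0$, and

$$\varepsilon_d/M\le\delta_{d,h}\le\varepsilon_d\gamma^{-h}.\tag{1}$$

For the left inequality, either $\delta_{d,h}=1$, or $h$ was last cut at a depth $d'<d$, in which case $M\gamma^h\delta_{d,h}=\varepsilon_{d'}\ge\varepsilon_d$. So the MOPC order is balanced.

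For each leaf $i$ of its current tree, MOPC computes the truncated payoff $R_i$ of the center sequence, and an interval $[L_i,B_i]$ containing $R_i$ and all values of $v$ on the box. The lengths of these intervals tend to $0$ uniformly with depth. Both bounds are backed up by maximizing at max nodes and minimizing at min nodes. The next leaf to expand is reached by following the largest $B$ at max nodes and the smallest $L$ at min nodes. The output is a deepest expanded box $i^*$, with the bounds it had when selected.

**Relabelings.** Let $\phi_t(s)=s+ts(1-s)$ for $|t|<1/2$. This is an increasing bijection of $Z$ with slope between $1/2$ and $3/2$. For $\theta=(\theta_h)_h$ define

$$v_\theta(\boldsymbol s)=v(\phi_\theta(\boldsymbol s)),\qquad \phi_\theta(\boldsymbol s)=(\phi_{\theta_0}(s_0),\phi_{\theta_1}(s_1),\dots).$$

This is the same game with its actions renamed, so its minimax value is still $v^*$. After a clock is added to the state, it satisfies Assumption 1 with constant $3L_v/2$.

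Probabilities and "almost every $\theta$" refer to independent uniform $\theta_h$. For $z\in(0,1)$, the derivative of $t\mapsto\phi_t^{-1}(z)$ is bounded away from zero, so the new label $\phi_{\theta_h}^{-1}(z)$ has a bounded density.

**Positions.** If $s_h\in(0,1)$ is not an $M$-adic rational, it lies in exactly one interval at each depth $d$. Its *position* there is the fractional part of $s_h/\delta_{d,h}$. We use the following fact.

**(D)** Fix finitely many coordinates and an infinite set of depths. For Lebesgue-almost all values of these coordinates, their vector of positions accumulates, along these depths, at every point of the unit cube.

Indeed, prescribing the next $m$ digits of each coordinate is an event of fixed positive probability, and such events are independent along sufficiently sparse depths.

## III. The limit of MOPC

In the *digit game*, the agents descend the infinite tree, with the owner of each node choosing a child. The chosen boxes shrink to a sequence $\boldsymbol z$, and the payoff is $v(\boldsymbol z)$. In other words, the agents announce the base-$M$ digits of their actions in the order $(h_d)$.

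To define its value, label each box at depth $D$ by the minimum of $v$ on it, and back up the labels. Do the same with maxima. As $D$ grows, the first value at a node $i$ increases and the second decreases. By uniform continuity they have a common limit $V_i$. It satisfies $V_i=\max_cV_c$ at max nodes and $V_i=\min_cV_c$ at min nodes, where $c$ ranges over the children.

Write $V$ for the value at the root, and $V(\theta)$ when the payoff is $v_\theta$. A sequence is *digit-optimal* if it is the limit of a path from the root on which $V_i=V$ throughout. Such sequences exist, and their payoff is $V$.

*Lemma 2:* (a) If $\alpha\le v-v'\le\beta$ on box $i$, then the corresponding digit values satisfy $\alpha\le V_i-V_i'\le\beta$.

(b) If the max agent can guarantee $v\ge\alpha$ in the digit game started at $i$, then $V_i\ge\alpha$, and symmetrically for the min agent. In particular, if box $i$ is $U\times W$, then

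$$\max_{\boldsymbol u\in U}\min_{\boldsymbol w\in W}v\ \le\ V_i\ \le\ \min_{\boldsymbol w\in W}\max_{\boldsymbol u\in U}v.\tag{2}$$

*Proof:* Backups are monotone and commute with adding constants, which gives (a). For (b), let the min agent always choose a child of smallest value. The values along the resulting path do not increase, and they converge to the payoff, which is at least $\alpha$. Spelling out a fixed $\boldsymbol u$ or $\boldsymbol w$ gives (2). ∎

*Proposition 3:* Under Assumption 1, MOPC satisfies $V\in[L_{i^*},B_{i^*}]$. As computation grows, $L_{i^*}$, $R_{i^*}$, and $B_{i^*}$ converge to $V$, and every accumulation point of the returned sequences is digit-optimal. Moreover,

$$|V-v^*|\le\frac{2L_v}{M(1-\gamma)},\tag{3}$$

and $V=v^*$ whenever $\max_{\boldsymbol u}\min_{\boldsymbol w}v=\min_{\boldsymbol w}\max_{\boldsymbol u}v$.

*Proof:* The first part is the argument of [2], [3], applied to $V_i$. We have $V_j\in[L_j,B_j]$ at the leaves, and hence at all nodes. If $c$ is the selected child of a max node $j$, then $B_j=B_c$ and $L_j\ge L_c$. Min nodes are symmetric. The intervals therefore grow along the selected path, so every $V_j$ on it, including $V$, lies in the interval of the selected leaf.

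The depth of $i^*$ tends to infinity, so the length of this interval tends to zero. Any subsequence of the returned paths has a further subsequence converging to an infinite path, and $V_j=V$ along that path.

For (3), let $\tau$ be the least integer with $\gamma^\tau\le1/M$. The first $\tau$ cuts are along $0,\dots,\tau-1$, which is the order of play. Define $\tilde v(\boldsymbol z)=V_i$, where $i$ is the box at depth $\tau$ containing $\boldsymbol z$, with shared endpoints assigned to the interval on their right. Then $V$ is the minimax value of $\tilde v$. Also,

$$|\tilde v-v|\le L_v\Big(\sum_{h<\tau}\frac{\gamma^h}{M}+\frac{\gamma^\tau}{1-\gamma}\Big)\le\frac{2L_v}{M(1-\gamma)}.$$

Finally, both $V$ and $v^*$ lie between the two sides of (2) at the root. ∎

The convergence argument applies to any order, provided that the leaf bounds are valid and their gaps vanish with depth.

*Example 4:* Take the state space $\{\star\}\cup[0,1]$, where $\star$ is at distance $1$ from every other state. Start at $\star$, and for $y\in[0,1]$ set

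$$f(\star,z)=z,\quad f(y,z)=\star,\quad\rho(\star,z)=0,\quad\rho(y,z)=1-|y-z|.$$

The assumptions of [2] hold with $L_f=L_\rho=1$. The payoff is $v=\sum_k\gamma^{2k+1}(1-|u_k-w_k|)$. Each round is worth $1/2$, attained by $u_k=1/2$, so $v^*=\gamma/(2(1-\gamma^2))$.

Let $M$ be odd. Since $1/M<\gamma<1$, MOPC cuts $u_k$ and $w_k$ alternately, starting with $u_k$. After the first digit of $u_k$, the min agent can force $|u_k-w_k|\ge(M-1)/(2M)$ by spelling out the farther of $0$ and $1$. The max agent can force the reverse inequality. It chooses the middle interval, observes the first digit of $w_k$, and spells out the endpoint nearest to the opponent's interval. By Lemma 2,

$$V=(1+1/M)\,v^*.$$

Assumption 1 holds here with $L_v=1$, so (3) is tight within a factor $4(1+\gamma)/\gamma$.

For $M=3$, the value used in [2], MOPC certifies $2/3$ per round in a game worth $1/2$ per round. The action is wrong as well. Each cut affects only one term of $v$, so a digit-optimal path is optimal in each round separately. It takes the middle third for $u_0$ and an outer third for $w_0$, and ends at $u_0\in\{1/3,2/3\}$. These actions guarantee only $1/3$.

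Thus Lemma 3 and Theorem 4 of [2] do not hold as stated. Their proof equates the minimax value of a box with the maximum or minimum over its children. That step moves an extremum across earlier moves of the opponent.

## IV. When the limit is the minimax value

We derive a first-order and then a second-order necessary condition for $V(\theta)=v^*$, and combine them with a converse.

Call $\boldsymbol z$ *stationary* if $z_h(1-z_h)\partial_hv(\boldsymbol z)=0$ for all $h$. Note that $\boldsymbol s$ is stationary for $v_\theta$ exactly when $\phi_\theta(\boldsymbol s)$ is stationary for $v$.

*Lemma 5:* Suppose every $\partial_hv$ exists and is continuous on $Z^\infty$. Fix any $M$, any order, and a Borel null set $N\subset\mathbb R$. For almost every $\theta$ with $V(\theta)\in N$, all digit-optimal sequences of $v_\theta$ are stationary.

*Proof:* Fix $h$ and all coordinates of $\theta$ except $t=\theta_h$. The function

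$$E(t,\boldsymbol s):=\partial_tv_\theta(\boldsymbol s)=s_h(1-s_h)\,\partial_hv(\phi_\theta(\boldsymbol s))$$

is bounded and uniformly continuous. By Lemma 2(a), each $V_i$ is Lipschitz in $t$. Wherever $dV_i/dt$ exists, it lies between the minimum and the maximum of $E(t,\cdot)$ on box $i$.

If two functions agree at a point and have different derivatives there, that point is isolated in the set where they agree. There are only countably many such points, and the tree is countable. So for almost every $t$, all $V_i$ are differentiable, and $V_i=V$ implies $dV_i/dt=dV/dt$. Following an optimal path to its limit $\boldsymbol s$ gives

$$dV/dt=E(t,\boldsymbol s)\quad\text{for every digit-optimal }\boldsymbol s.$$

The area formula [6] gives $\int_{V^{-1}(N)}|dV/dt|\,dt=\int_N\#V^{-1}(y)\,dy=0$. Hence $dV/dt=0$ for almost every $t$ with $V\in N$. All the conditions imposed on derivatives are Borel in $\theta$, so Fubini's theorem and a union over $h$ finish the proof. ∎

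Minimax solutions need not be stationary [10]. For instance, $v=-(u_0-w_0)^2$ has $v^*=-1/4$, while its stationary values are $0$ and $-1$. In such a game, Lemma 5 shows that every fixed order gives the wrong value for almost every $\theta$.

For the rest of this section the horizon is finite: $v\in C^2([0,1]^H)$. Up to a positive affine normalization, every such payoff arises from a system that stores the actions and pays at step $H-1$. Cuts along dimensions $h\ge H$ do not affect digit values, and we delete them from the order.

A *local saddle point* is a point $\bar{\boldsymbol z}$ such that

$$v(\boldsymbol u,\bar{\boldsymbol w})\le v(\bar{\boldsymbol z})\le v(\bar{\boldsymbol u},\boldsymbol w)$$

for all $(\boldsymbol u,\boldsymbol w)$ near $\bar{\boldsymbol z}$. This is an open-loop notion, since the opponent's whole sequence is held fixed. A coordinate of a point is *free* if it lies in $(0,1)$, and *saturated* otherwise.

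*Definition 6:* The payoff $v$ is *nondegenerate* if distinct stationary points have distinct values, and at each stationary point:

- $\partial_hv\ne0$ for every saturated $h$;
- the Hessian in the free coordinates is nonsingular, and so are its $\boldsymbol u\boldsymbol u$ and $\boldsymbol w\boldsymbol w$ blocks.

By compactness and the inverse function theorem, a nondegenerate payoff has finitely many stationary points. Under small $C^2$ perturbations they move continuously, and no others appear. So nondegeneracy is an open condition.

It is also dense. Applying Sard's theorem on each face, almost every linear perturbation makes the free Hessians nonsingular and the saturated derivatives nonzero. Adding small multiples of $1$ and of $|\boldsymbol z-\bar{\boldsymbol z}|^2$, cut off near each stationary point $\bar{\boldsymbol z}$, then gives the remaining conditions.

Now fix a balanced order. Let $r_d=\max_h\delta_{d,h}$, and call $\delta_d/r_d$ the *shape* at depth $d$. There are finitely many shapes. Beyond some depth, therefore, every shape is *recurrent*, meaning that it occurs infinitely often.

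Call a point *typical* if its free coordinates are not $M$-adic rationals and satisfy the conclusion of (D) along the depths of each recurrent shape. Almost every point of each face of the cube is typical.

*Lemma 7:* Let $g$ be a nondegenerate payoff, and let the order be balanced. If a typical stationary point $\bar{\boldsymbol s}$ is digit-optimal, then it is a local saddle point.

*Proof:* Normalize so that $g(\bar{\boldsymbol s})=0$. Exactly one box $U_d\times W_d$ at each depth contains $\bar{\boldsymbol s}$, and its digit value is $0$. By (2),

$$\max_{U_d}\min_{W_d}g\le0\le\min_{W_d}\max_{U_d}g.\tag{4}$$

We use the following observation twice. Let $a$ and $b$ be functions of the side lengths that are positively homogeneous of the same positive degree. Suppose that $a$ depends only on the even sides and $b$ only on the odd sides. Then

$$a=b\text{ on all recurrent shapes}\ \Longrightarrow\ a=b=0\text{ on all recurrent shapes}.\tag{5}$$

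Indeed, $a(\delta_d)=b(\delta_d)$ for all large $d$. Each cut leaves one of these two numbers unchanged, so their common value is eventually constant. It also tends to zero.

*Saturated coordinates.* On $U_d\times W_d$,

$$g(\boldsymbol s)=\sum_{h\text{ saturated}}c_h|s_h-\bar s_h|+O(r_d^2),\qquad c_h\ne0.$$

Let $a(\sigma)$ be the sum of $\max(c_h,0)\sigma_h$ over even saturated $h$, and $b(\sigma)$ the sum of $\max(-c_h,0)\sigma_h$ over odd saturated $h$. Both outer expressions in (4) equal $a(\delta_d)-b(\delta_d)+O(r_d^2)$. Dividing by $r_d$ shows that $a=b$ on recurrent shapes. By (5), $c_h<0$ for even $h$ and $c_h>0$ for odd $h$.

Consequently, on a small box each agent does best to leave its saturated coordinates at $\bar s_h$, whatever the other coordinates are. So for large $d$, (4) holds with those coordinates frozen.

*Free coordinates.* Let $p$ and $q$ be the displacements of the free max and min coordinates. Then $g=Q(p,q)+o(r_d^2)$, where

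$$Q(p,q)=p^\top Q_{uu}p+2p^\top Q_{uw}q+q^\top Q_{ww}q.$$

Fix a recurrent shape $\sigma$. For each free $h$, choose either $[0,\sigma_h]$ or $[-\sigma_h,0]$, and call the product $U\times W$. Since $\bar{\boldsymbol s}$ is typical, every such product is a limit of the boxes in (4), translated by $-\bar{\boldsymbol s}$ and divided by $r_d$. Hence, for every choice of signs,

$$\max_U\min_WQ\le0\le\min_W\max_UQ.\tag{6}$$

Now define

$$a(\sigma)=\max_{|p_h|\le\sigma_h}p^\top Q_{uu}p,\qquad b(\sigma)=\max_{|q_h|\le\sigma_h}\big(-q^\top Q_{ww}q\big),$$

with maximizers $p^\circ$ and $q^\circ$. Choose the signs of $U$ so that $p^\circ\in U$, and those of $W$ so that $p^{\circ\top}Q_{uw}q\ge0$ on $W$. The left inequality in (6) gives $a-b\le0$. Next choose the signs so that $q^\circ\in W$ and $p^\top Q_{uw}q^\circ\le0$ on $U$. The right inequality gives $a-b\ge0$.

By (5), $a=b=0$, so $Q_{uu}\preceq0\preceq Q_{ww}$. Both blocks are nonsingular, hence definite. Together with the signs of the $c_h$, this makes $\bar{\boldsymbol s}$ a local saddle point. ∎

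Intuitively, the solution repeatedly falls near a corner of its box, where an agent has already discarded the direction in which it would need to react. The two agents' losses cannot cancel at all depths, because each cut changes only one of them.

Let $\Phi(z_0,\dots,z_h)$ be the minimax value of the game that remains after the given actions. It is continuous. A sequence is *minimax-optimal* if $\Phi=v^*$ on all of its prefixes.

*Theorem 8:* Let $v\in C^2([0,1]^H)$ be nondegenerate, and let $\mathcal S$ be the finite set of values of its local saddle points.

(i) Fix any $M\ge2$ and any balanced order, such as that of MOPC. The law of $V(\theta)$ is absolutely continuous outside $\mathcal S$. In particular, if $v^*\notin\mathcal S$, then $V(\theta)\ne v^*$ for almost every $\theta$.

(ii) Suppose that the minimax-optimal sequence is unique and is a local saddle point. Then there is an $M_0$ such that the MOPC order gives $V(\theta)=v^*$ for all $M\ge M_0$ and all $\theta$.

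(iii) There is an open dense set of payoffs in $C^2([0,1]^H)$, all nondegenerate, each of which satisfies either $v^*\notin\mathcal S$ or the hypothesis of (ii).

*Proof:* (i) Each $v_\theta$ is nondegenerate, since at stationary points relabeling changes the free Hessian by a positive diagonal congruence. The new labels of free coordinates are independent and have densities. So for almost every $\theta$, all stationary points of $v_\theta$ are typical.

Let $N$ be a Borel null set. For almost every $\theta$ with $V(\theta)\in N$, a digit-optimal sequence is stationary by Lemma 5, and hence a local saddle point by Lemma 7. Its payoff is $V(\theta)$, and relabeling preserves local saddle points, so $V(\theta)\in\mathcal S$. Thus $\Pr(V(\theta)\in N\setminus\mathcal S)=0$.

(ii) Let $\bar{\boldsymbol z}$ be the optimal sequence, and let the saddle inequalities hold within sup-distance $2\eta$ of it. By uniqueness, for $z_h\ne\bar z_h$ the value $\Phi(\bar z_0,\dots,\bar z_{h-1},z_h)$ exceeds $v^*$ if $h$ is odd, and is below $v^*$ if $h$ is even.

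Using compactness and continuity, choose radii $\eta=\eta_{H-1}\ge\dots\ge\eta_0>0$, in this order, and then $\xi>0$, with the following property. If $|z_j-\bar z_j|<\eta_j$ for all $j<h$ and $|z_h-\bar z_h|\ge\eta_h$, then $\Phi(z_0,\dots,z_h)\ge v^*+\xi$ for odd $h$, and $\Phi(z_0,\dots,z_h)\le v^*-\xi$ for even $h$.

For large $M$, the first $H$ cuts follow the order of play. In the original labels, the resulting boxes have sides at most $3/(2M)$. Take $M$ so large that these sides are below $\eta$ and that $v$ varies by less than $\xi$ on each box. As in Proposition 3, $V(\theta)$ is the minimax value of the function $\tilde v$ that assigns to each point the digit value of its box. We have $|\tilde v-v|<\xi$.

Let the max agent play $\bar{\boldsymbol u}$ until the min agent first violates a radius $\eta_h$, and optimally for $v$ afterwards. If a violation occurs, then $v\ge v^*+\xi$, so $\tilde v\ge v^*$. Otherwise the final box $U\times W$ has $\bar{\boldsymbol u}\in U$ and $W$ within $2\eta$ of $\bar{\boldsymbol w}$, and (2) gives $\tilde v\ge v^*$. Hence $V(\theta)\ge v^*$. The reverse inequality is symmetric.

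(iii) Let $\mathcal G$ be the set of nondegenerate payoffs, and $\mathcal E\subset\mathcal G$ the subset with $v^*\notin\mathcal S$. Within $\mathcal G$, whether a stationary point is a local saddle point is decided by strict sign conditions. Also, $v^*$ is continuous in $v$. So $\mathcal E$ is open, and $\mathcal E\cup(\mathcal G\setminus\overline{\mathcal E})$ is open and dense.

Take $v\in\mathcal G\setminus\overline{\mathcal E}$, and let $\bar{\boldsymbol z}$ be its local saddle point of value $v^*$. For small $t>0$, both payoffs $v^\pm=v\pm t|\boldsymbol z-\bar{\boldsymbol z}|^2$ lie in $\mathcal G\setminus\mathcal E$. Their minimax values are therefore stationary values close to $v^*$. Since $v$ has distinct stationary values, the only candidate is $v^\pm(\bar{\boldsymbol z})=v^*$. So in the original game the max and min agents have strategies guaranteeing, respectively,

$$v\ge v^*+t|\boldsymbol z-\bar{\boldsymbol z}|^2\qquad\text{and}\qquad v\le v^*-t|\boldsymbol z-\bar{\boldsymbol z}|^2.$$

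Played against each other, these strategies must produce $\bar{\boldsymbol z}$. Both guarantees thus remain available after every prefix of $\bar{\boldsymbol z}$, which is therefore minimax-optimal. If one agent deviates first, the other's guarantee moves $\Phi$ strictly away from $v^*$. So $\bar{\boldsymbol z}$ is the only minimax-optimal sequence. ∎

Part (ii) allows games without a global open-loop saddle point, because the first round of cuts represents reactions to large deviations. Part (i) shows that reactions to arbitrarily small deviations are lost. If there is no local saddle point at all, the limit of MOPC has a probability density as the labels vary, although the game stays the same.

## V. Other splitting orders

Giving the first mover a fixed number of extra digits leaves the order balanced, so by Theorem 8 it does not remove the error. We now determine how fast the lead must grow when $H=2$. Here $v^*=\max_u\min_wv$, and (2) gives $V(\theta)\ge v^*$. By Lemma 5, no fixed order helps unless $v^*$ is a stationary value, so we consider the following case.

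*Assumption 9:* The payoff $v\in C^2([0,1]^2)$ has a unique minimax-optimal pair. This pair is interior and stationary, and no other stationary point has value $v^*$. At this pair,

$$v_{uu}>0,\qquad v_{ww}>0,\qquad v_{uu}v_{ww}<v_{uw}^2.$$

The pair is then a strict local minimax point in the sense of [10], but not a saddle point: the min agent has to track a ridge. An example is $v=2(w-u)^2-(u-1/2)^2$.

Let $n_j$ be the number of cuts of $u$ before the $j$th cut of $w$, for $j\ge1$. The *lead* is $\ell_j=n_j-j$. MOPC has $\ell_j=0$.

*Theorem 10:* Under Assumption 9, fix any $M\ge2$ and any order, and let $\Sigma=\sum_{j\ge1}M^{-\ell_j}$.

(i) If $\Sigma=\infty$, then $V(\theta)>v^*$ for almost every $\theta$.

(ii) If $\Sigma<\infty$, then $\Pr(V(\theta)\ne v^*)\le C\Sigma$, where $C$ depends only on $v$.

*Proof:* Let $(\bar s_0,\bar s_1)$ be the relabeled optimal pair. Write $g(p,q)=v_\theta(\bar s_0+p,\bar s_1+q)-v^*$ and $\Delta_j=M^{-n_j}$. Then

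$$g=Q_{uu}p^2+2Q_{uw}pq+Q_{ww}q^2+o(p^2+q^2),$$

with $Q_{uu},Q_{ww}>0$ and $Q_{uu}Q_{ww}<Q_{uw}^2$.

(i) Philipp's theorem [14] states that if intervals $I_j\subset[0,1]$ have $\sum_j|I_j|=\infty$, then for almost every $s$ the fractional part of $M^js$ lies in $I_j$ infinitely often. Apply it with $I_j=[0,\min(1,\kappa M^{-\ell_j})]$ for each rational $\kappa>0$. Almost surely, for infinitely many $j$, the point $\bar s_1$ is within $\kappa\Delta_j$ of the left end of its interval of length $M^{-j}$.

Condition on $\bar s_1$. Since $n_j\to\infty$, almost surely digit $n_j+1$ of $\bar s_0$ equals $0$ for infinitely many of these $j$, and equals $M-1$ for infinitely many others. So there are arbitrarily deep boxes containing the optimal pair in which $q\ge-\kappa\Delta_j$ throughout, and in which the max agent can choose $p=\operatorname{sign}(Q_{uw})\Delta_j/2$. For this $p$, all $q$ in the box, and large $j$,

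$$g(p,q)\ge\tfrac12Q_{uu}p^2+2Q_{uw}pq\ge\big(Q_{uu}/8-\kappa|Q_{uw}|\big)\Delta_j^2.$$

This is positive for small $\kappa$, so by (2) the box has digit value above $v^*$. Almost surely only one path leads to the optimal pair, which is therefore not digit-optimal. But by Lemma 5 and Assumption 9, it is digit-optimal for almost every $\theta$ with $V(\theta)=v^*$. Those $\theta$ thus form a null set.

(ii) There are constants $c,\Lambda>0$, independent of $\theta$, and a feasible reply $q=\psi(p)$ to each $p$, such that

$$|\psi(p)|\le\Lambda|p|,\qquad g(p,\psi(p))\le-cp^2,\qquad|\partial_pg(p,q)|\le\Lambda(|p|+|q|).\tag{7}$$

For $\theta=0$, take $\psi(p)=-Q_{uw}p/Q_{ww}$ for small $|p|$. Elsewhere take a best response, whose payoff is bounded away from $v^*$ by uniqueness. Relabeling changes distances and first derivatives by factors of at most $2$, so (7) holds uniformly in $\theta$.

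Let $K=\max\{1,\Lambda(2+\Lambda)/c\}$, and suppose that

$$\operatorname{dist}(\bar s_1,M^{-j}\mathbb Z)>\Lambda K\Delta_j\quad\text{for all }j\ge1.\tag{8}$$

The set of $\bar s_1\in[0,1]$ violating (8) has length at most $2\Lambda K\Sigma$. Since $\bar s_1$ has a bounded density, (8) fails with probability at most $C\Sigma$.

Given (8), the min agent plays as follows. At its $j$th move, let $U_j$ be the current interval for $p$, which has length $\Delta_j$. As long as $U_j\subset[-K\Delta_j,K\Delta_j]$, it chooses the interval $W_j$ containing $q=0$. By (7) and (8), $\psi(U_j)\subset W_j$. If this continues forever, the outcome is $(0,0)$ and $g=0$.

Otherwise, let $j$ be the first move at which $U_j$ contains a point $p'$ with $|p'|>K\Delta_j$. The reply $q'=\psi(p')$ is still available, because either $j=1$ or $p'\in U_{j-1}$. The min agent spells out $q'$. Every $p\in U_j$ has $|p|\le2|p'|$, so (7) gives

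$$g(p,q')\le-cp'^2+\Lambda(2+\Lambda)|p'|\Delta_j\le0.$$

By Lemma 2(b), $V(\theta)\le v^*$. ∎

For example, take $\ell_j=m+\lceil\alpha\log_Mj\rceil$ with $\alpha\ge0$. If $\alpha\le1$, the tree is almost surely wrong for every $m$. If $\alpha>1$, it is exactly right with probability $1-O(M^{-m})$. These are the same points that gradient descent-ascent stabilizes with a finite timescale separation [7]. A box tree needs an unbounded separation, and logarithmic growth is critical.

## VI. Application to control under disturbances

We return to the infinite horizon. Consider the plant $x_{k+1}=Ax_k+bu_k+ew_k$, where $A$ has spectral radius below $1$. The disturbance $u_k$ maximizes, and the control $w_k$ minimizes,

$$J=\sum_{k\ge0}\gamma^{2k}\big(x_k^\top Sx_k+w_k^2-\lambda^2u_k^2\big),\qquad S\succeq0,\quad\lambda>0.$$

The inputs range over compact intervals $I_u$ and $I_w$. States are bounded and the effect of each input decays geometrically, so Assumption 1 holds after affine rescaling of actions and rewards. We express $v^*$ and $V$ in the units of $J$.

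*Assumption 11:* There are a symmetric matrix $P$, row vectors $F,K$, a scalar $G$, and $\alpha,\mu>0$ such that, for all $x,u,w$ and with $x^+=Ax+bu+ew$,

$$x^\top Sx+w^2-\lambda^2u^2+\gamma^2x^{+\top}Px^+-x^\top Px=\alpha(w-Fx-Gu)^2-\mu(u-Kx)^2.\tag{9}$$

From $x_0$, the feedback $w=Fx+Gu$ stays in $I_w$ against all admissible disturbances. The sequence $\bar{\boldsymbol z}$ that it generates together with $u=Kx$ stays in the interiors of the two intervals.

Identity (9) is the full-information H-infinity Riccati equation in completed-square form [1]. Let $\lambda_0$ be the gain of the uncontrolled plant:

$$\lambda_0^2=\sup\frac{\sum_k\gamma^{2k}x_k^\top Sx_k}{\sum_k\gamma^{2k}u_k^2},$$

where the supremum is over bounded nonzero $\boldsymbol u$, with $x_0=0$ and $\boldsymbol w=0$.

*Theorem 12:* Under Assumption 11, MOPC with any $M>1/\gamma$ satisfies the following.

(i) If $\lambda\ge\lambda_0$, then $V(\theta)=v^*$ for every $\theta$.

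(ii) If $\lambda<\lambda_0$, then $V(\theta)>v^*$ for almost every $\theta$.

(iii) Let $\lambda<\lambda_0$, and suppose that the linear maps $x_0\mapsto\bar u_k/|I_u|$ and $x_0\mapsto\bar w_k/|I_w|$, $k\ge0$, are jointly linearly independent over $\mathbb Q$. Then, without relabeling, $V>v^*$ for almost every $x_0$ that satisfies Assumption 11.

*Proof:* Sum (9) with weights $\gamma^{2k}$. The expressions being squared are linear in $x_0$ and the inputs, and vanish along $\bar{\boldsymbol z}$. Hence

$$J(\bar{\boldsymbol u}+p,\bar{\boldsymbol w}+q)=x_0^\top Px_0+Q(p,q),$$

where $Q$ is the payoff from the zero initial state. We have $Q(0,q)>0$ for $q\ne0$. So playing $\bar{\boldsymbol u}$ guarantees $x_0^\top Px_0$, while the feedback holds $J$ to at most this value. Thus $v^*=x_0^\top Px_0\le V(\theta)$.

If $\lambda\ge\lambda_0$, then $Q(p,0)\le0$ for all $p$. So $\bar{\boldsymbol z}$ is a global saddle point, and (2) gives (i).

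Let $\lambda<\lambda_0$. By truncation, there is a finitely supported $p$ with $\|p\|_\infty\le1$ and $Q(p,0)>0$. Let $(\xi_m)$ be the state response to $p$ from the zero state. For $t>0$,

$$Q(tp,q)\ge t^2Q(p,0)+t\sum_kc_kq_k,\qquad c_k=2\sum_{m>k}\gamma^{2m}\xi_m^\top SA^{m-k-1}e.\tag{10}$$

Since $\xi_m$ decays geometrically, $\sum_k|c_k|\gamma^{-2k-1}<\infty$.

Let $\bar{\boldsymbol s}$ be $\bar{\boldsymbol z}$ in the labels used by the tree. Suppose that none of its coordinates is $M$-adic, and that the positions of any finite set of its coordinates accumulate at every point of the unit cube. We show that then $V>v^*$.

Given $\kappa>0$, choose $m$ beyond the support of $p$ with $\sum_{k\ge m}|c_k|\gamma^{-2k-1}<\kappa$. Choose a depth $d$ at which, for all $k<m$:

- the position of $\bar s_{2k}$ lies in $[1/3,2/3]$;
- the position of $\bar s_{2k+1}$ is below $\kappa$ if $c_k\ge0$, and above $1-\kappa$ if $c_k<0$.

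By (1) and the slope bounds on $\phi_t$, there are $c,C>0$, independent of $\kappa$ and $d$, with the following two properties. The box of $\bar{\boldsymbol s}$ at depth $d$ allows the disturbance $\bar{\boldsymbol u}+c\varepsilon_dp$. On that box, $\sum_kc_kq_k\ge-C\kappa\varepsilon_d$. By (2) and (10), its digit value is at least

$$v^*+c\varepsilon_d^2\big(cQ(p,0)-C\kappa\big),$$

which exceeds $v^*$ for small $\kappa$.

Now suppose $V=v^*$. Let the max agent spell out $\bar{\boldsymbol u}$, and let the min agent always choose a child of smallest value. The values along this path do not increase, and are at least $v^*$ by (2), so all of them equal $v^*$. The limit has $Q(0,q)=0$, so it is $\bar{\boldsymbol s}$. The path therefore passes through the box just found, a contradiction.

By (D), the supposition on $\bar{\boldsymbol s}$ holds for almost every $\theta$, which proves (ii).

For (iii), fix finitely many coordinates. By (1), at infinitely many depths their side lengths have the form $M^{-n-k_h}$, with fixed integers $k_h\ge0$ and distinct integers $n \ge 0$. For every nonzero integer vector $\nu$, the number $y=\sum_h\nu_hM^{k_h}\bar s_h$ is a nonconstant affine function of $x_0$.

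Weyl's theorem [12, Ch. 1] states that for distinct integers $a_n$, the sequence $(a_ny)$ is uniformly distributed modulo $1$ for almost every $y$. Apply it to the powers $M^n$ and to every $\nu$. By Weyl's criterion, the position vectors are equidistributed in the cube for almost every $x_0$. Each $\bar s_h$ is also non-$M$-adic for almost every $x_0$. So the supposition holds again. ∎

As an example, take $x^+=ax+u+w$, $S=1$, $I_u=I_w=[-1,1]$, $|x_0|\le1$, and

$$\frac{\gamma^2}{1+\gamma^2}<\lambda^2<\gamma^2.$$

With $D=1+\gamma^2P(1-\lambda^{-2})$, the Riccati equation is $P=1+\gamma^2Pa^2/D$. At $a=0$, Assumption 11 holds with $P=1$, $F=K=0$, and $G=-\gamma^2/(1+\gamma^2)$. By continuity it holds for small $|a|$. Also $\lambda_0=\gamma/(1-\gamma|a|)>\lambda$, so (ii) applies.

The optimal play is $\bar u_k=K(a/D)^kx_0$ and $\bar w_k=-\lambda^2\bar u_k$, with $K\ne0$ when $a\ne0$. So (iii) applies when $\lambda^2$ is irrational and $a/D$ is transcendental over $\mathbb Q(\lambda^2)$. For such $\lambda$, this excludes only countably many small $a$. On the remaining plants, unmodified MOPC converges to a wrong value from almost every initial state in $[-1,1]$.

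## VII. Conclusions and Future Work

MOPC computes the value of a digit game. Widening its interval by (3) gives a valid certificate for the minimax value, and Example 4 shows that a margin of order $1/M$ is unavoidable. For generic smooth finite-horizon games, large $M$, and almost every labeling, the two values agree exactly when the optimal play is a local open-loop saddle point. In the H-infinity class of Section VI, for almost every labeling, they agree exactly when the attenuation level is met without any reaction from the controller.

Three questions remain open. For general smooth infinite-horizon games we have only the first-order condition of Lemma 5, because Lemma 7 positions all coordinates at once. The threshold of Theorem 10 is proved only for two steps. Finally, our almost-everywhere results show that the error is nonzero, but give no lower bound on its size in a given game.
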